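\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rb}{\mathbb{R}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Stochastic Variance Reduction for Saddle-Point Problems\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the linear convergence of SVRG and SAGA on decomposable convex-concave saddle-point problems, established by Balamurugan and Bach. We prove it for both methods at once, by an induction made of three inequalities. The proof sees an algorithm only through the age of its stored operator values: (a) it needs no Lyapunov function for these values and no epoch-by-epoch analysis, (b) it keeps the original assumptions and step-sizes, including mini-batches, non-uniform sampling and general monotone operators, and (c) its bounds are slightly stronger than those of the original proofs. We also deduce the accelerated rate, and we show that the SAGA rate displayed in the original statement, which is faster than the one proved there, does not hold.
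\end{abstract}

\section{Introduction}

Variance-reduced methods such as SVRG~\cite{svrg} and SAGA~\cite{saga} correct each stochastic gradient with gradients computed at earlier iterates, and thereby converge linearly on strongly convex finite sums. Balamurugan and Bach~\cite{bb} showed that both methods also converge linearly on the saddle-point problem
\begin{equation}\label{eq:saddle}
\min_{x\in\rb^d}\ \max_{y\in\rb^n}\ K(x,y)+M(x,y),
\end{equation}
where $K$ is smooth and convex-concave with a gradient that splits into many terms, and $M$ is strongly convex-concave and handled through its proximal operator.

Their proof bounds the next error by the current error plus the error of the stored values. Each method then needs its own argument to dispose of the second term. However, a stored value comes from an earlier iterate, and \emph{if we prove the rate by induction on time, the error of that iterate has already been bounded}. All that remains to know is how old it is. Our contributions are as follows:
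\begin{itemize}
\item[--] We show in Section~\ref{sec:monotone} that the error decays as $r^t$ whenever the step-size allows the rate $r$ and the age $D$ of a stored value satisfies $\E\, r^{-D}\leqslant 3/2$. The whole proof is in Appendix~\ref{app:main}.
\item[--] We obtain the main results of~\cite{bb} by two choices of $r$: ages are bounded for SVRG (Section~\ref{sec:svrg}) and geometric for SAGA (Section~\ref{sec:saga}). For SAGA, the statement and the proof in~\cite{bb} give different rates. We improve the bound that is proved there, and give a counterexample to the other.
\item[--] We deduce in Section~\ref{sec:acc} the rate of their accelerated method, with a better constant than their proof provides.
\end{itemize}

\section{Decomposable Saddle-Point Problems}\label{sec:setup}

We write $z=(x,y)$ and work under the assumptions of~\cite{bb}:
\begin{itemize}
\item[(A)] $M$ is closed and proper, and $M(x,y)-\frac\lambda2\|x\|^2+\frac\gamma2\|y\|^2$ is convex-concave, with $\lambda,\gamma>0$. We use the norm $\Omega(z)^2=\lambda\|x\|^2+\gamma\|y\|^2$, its dual norm $\Omega^\ast$, and the operator
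\[
\prox_M^\sigma(x',y')=\arg\min_x\max_y\ \sigma M(x,y)+\tfrac\lambda2\|x-x'\|^2-\tfrac\gamma2\|y-y'\|^2 .
\]
\item[(B)] $K$ is convex-concave and differentiable, and $B=(\partial_xK,-\partial_yK)$ satisfies $\Omega^\ast(B(z)-B(z'))\leqslant L\,\Omega(z-z')$ for all $z,z'$.
\item[(C)] $B=\sum_{i\in\I}B_i$ is a finite sum of Lipschitz maps, which need not be monotone or be gradients. Given positive probabilities $(\pi_i)_{i\in\I}$, the constant $\bar L>0$ is such that, for all $z,z'$,
\[
\textstyle\sum_{i\in\I}\frac1{\pi_i}\,\Omega^\ast(B_i(z)-B_i(z'))^2\leqslant\bar L^2\,\Omega(z-z')^2 .
\]
\end{itemize}
We denote by $z_\ast$ the unique saddle point of Eq.~(\ref{eq:saddle}), and by $z_0$ a deterministic starting point.

\subsection{A common iteration}

At time $t$, both methods hold for each $i\in\I$ a value $g_t^i=B_i(z_{t-D_t^i})$. We call $D_t^i\in\{0,\dots,t\}$ its \emph{age}. They draw a mini-batch $i_1,\dots,i_m$ from $\pi$, with replacement and independently of the past, and compute
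\begin{equation}\label{eq:v}
v_t=\sum_{i\in\I}g_t^i+\frac1m\sum_{k=1}^m\frac{B_{i_k}(z_t)-g_t^{i_k}}{\pi_{i_k}} .
\end{equation}
The next iterate is $z_{t+1}=\prox_M^\sigma(z_t-\sigma Pv_t)$, where $\sigma>0$ is the step-size and $P(x,y)=(x/\lambda,y/\gamma)$. The two methods differ only in their ages.

\subsection{Existing proofs for saddle points}

In~\cite[App.~D]{bb}, a one-step recursion is derived for each method. For SVRG it is solved over one epoch and then restarted. For SAGA it is coupled with a second recursion, for the stored values, through a Lyapunov function whose weight is tuned and whose initial value is bounded.

Zhang, Haskell and Ye~\cite{zhy} treat both methods in one framework, which retains both the Lyapunov function and the epochs. Beznosikov et al.~\cite{bgbl} cover SAGA and loopless SVRG under star-cocoercivity, again with two coupled recursions and a Lyapunov function. An elementary analysis of projected SVRG appears in~\cite[App.~C.1]{wu}. Extragradient methods~\cite{am} reach the accelerated complexity directly, but are different algorithms.

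Our elementary estimates (contraction of the resolvent, monotonicity of $B$, variance of a mini-batch) are those of~\cite{bb}. We remove the arguments built on top of them; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|p{6.6cm}|p{4.6cm}|}
\hline
 & Proof in~\cite{bb} & This paper\\
\hline
One step & one recursion per method, with a free parameter and a term for the stored values & one induction step, shared by both methods\\
\hline
SVRG & solve the recursion over an epoch, balance its two terms, restart & take $r=(3/4)^{1/T}$\\
\hline
SAGA & derive a second recursion, tune a Lyapunov function, bound its initial value & take $r=1-\eta/4$\\
\hline
\end{tabular}
\caption{Structure of the two proofs. The epoch length $T$ and the constant $\eta$ are defined in Sections~\ref{sec:svrg} and~\ref{sec:saga}. Each choice of $r$ is checked against the two conditions in Eq.~(\ref{eq:cond}).\label{tab}}
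\end{table}

\subsection{Existing proofs based on delays}

Viewing stored gradients as delayed ones is a known idea in convex minimization. Hofmann et al.~\cite{hofmann} singled out the methods that refresh every value with the same probability. Leblond et al.~\cite[Lemma~2]{asaga} wrote the error of the SAGA table as an average of past errors, which is also our first step. Laws of the age are used in~\cite{liu,fareed}, and Zhu et al.~\cite{zhu} bound the ages with high probability. The proofs in~\cite{hofmann,asaga,fareed,zhu} then go through a Lyapunov function.

Comparing a delayed recursion with a prescribed decay is classical for asynchronous iterations; see Feyzmahdavian and Johansson~\cite[Sec.~3.1]{fj}. Those results involve the largest delay, which for SAGA can be as large as $t$. We combine the two ideas, with an exponential moment of the delay in place of its maximum.

\section{SVRG: Bounded Ages}\label{sec:svrg}

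SVRG~\cite[Algorithm~1]{bb} runs in epochs of $T$ iterations, and evaluates all the $g_t^i$ at the first iterate of the current epoch. Thus $D_t^i=t \bmod T$. The next theorem is proved in Appendix~\ref{app:svrg}.

\begin{theorem}\label{th:svrg}
Under (A)-(B)-(C), run SVRG with $\sigma=(L^2+3\bar L^2/m)^{-1}$ and any integer $T\geqslant1/\sigma$. For all $t\geqslant0$,
\[
\E\,\Omega(z_t-z_\ast)^2\leqslant(3/4)^{t/T}\,\Omega(z_0-z_\ast)^2 .
\]
In particular, the factor after $s$ epochs is $(3/4)^s$.
\end{theorem}

\noindent\textbf{Epoch length.} This contains~\cite[Theorem~1]{bb}, where $T$ is $(\log4)/\sigma$ in the algorithm and $(\log4)(1+1/\sigma)$ in the proof (we round both up). Our bound also allows shorter epochs, and it holds inside an epoch.

\section{SAGA: Geometric Ages}\label{sec:saga}

SAGA~\cite[Algorithm~2]{bb} starts from $g_0^i=B_i(z_0)$. At iteration $t$ it makes $m$ new uniform draws with replacement, which form a set $U_t\subset\I$. It sets $g_{t+1}^i=B_i(z_t)$ for $i\in U_t$ and keeps the other values. When $\pi$ is uniform, the mini-batch of Eq.~(\ref{eq:v}) may serve as $U_t$. The next theorem covers both options and is proved in Appendix~\ref{app:saga}.

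\begin{theorem}\label{th:saga}
Under (A)-(B)-(C), let $\eta^{-1}=\max\big\{\frac{3|\I|}{2m},\,1+L^2+\frac{3\bar L^2}{m}\big\}$, and run SAGA with $\sigma=(\eta^{-1}-1)^{-1}$. For all $t\geqslant0$,
\[
\E\,\Omega(z_t-z_\ast)^2\leqslant(1-\eta/4)^t\,\Omega(z_0-z_\ast)^2 .
\]
\end{theorem}

\noindent\textbf{Stated rate vs.\ proved rate.} The step-size is that of~\cite{bb}. The proof in~\cite[App.~D.2]{bb} ends with the factor $2(1-\eta/4)^t$, where the $2$ comes from the initial value of the Lyapunov function. Theorem~\ref{th:saga} removes it. The statement of~\cite[Theorem~2]{bb} displays $2(1-\eta)^t$ instead. That version is false, as we show in Appendix~\ref{app:counter}. The complexity bounds of~\cite{bb} are not affected.

\section{Acceleration}\label{sec:acc}

The accelerated method analyzed in~\cite[App.~D.3]{bb} adapts the catalyst scheme~\cite{catalyst} and works in \emph{stages}. Given $\tau\geqslant0$ and a center $\bar z=(\bar x,\bar y)$, a stage adds $\frac{\lambda\tau}2\|x-\bar x\|^2-\frac{\gamma\tau}2\|y-\bar y\|^2$ to $M$. This multiplies $\lambda$ and $\gamma$ by $1+\tau$, and divides $L$ and $\bar L$ by $1+\tau$. Starting from $\bar z$, the stage runs
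\[
S=\big\lceil2+2\log(1+\tau)/\log(4/3)\big\rceil
\]
epochs of SVRG on the new problem, tuned as in Theorem~\ref{th:svrg}. Its output is the next center. The proof of the following bound is in Appendix~\ref{app:acc}.

\begin{theorem}\label{th:acc}
Under (A)-(B)-(C), the center $\bar z_s$ obtained after $s$ stages from $\bar z_0=z_0$ satisfies
\[
\E\,\Omega(\bar z_s-z_\ast)^2\leqslant\kappa^s\,\Omega(z_0-z_\ast)^2,\qquad \kappa=\frac{\tau}{\tau+2}+\frac{9}{16(1+\tau)^2}.
\]
Moreover, $\kappa\leqslant\big(1-\frac1{4(1+\tau)}\big)^2$ for all $\tau\geqslant0$, and $\kappa\leqslant1-\frac1{1+\tau}$ for $\tau\geqslant1$.
\end{theorem}

The first bound on $\kappa$ is what the last display of~\cite[App.~D.3]{bb} yields. The second is the rate stated in~\cite[Theorem~3]{bb}, counted per stage as in its proof. It needs some restriction on $\tau$, since at $\tau=0$ it would assert exact convergence in one stage (see Appendix~\ref{app:counter}).

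\section{Extension to Monotone Operators and General Ages}\label{sec:monotone}

As in~\cite{bb}, the proofs use only monotonicity. On a Euclidean space, let $A$ be a set-valued maximal monotone operator which is $1$-strongly monotone, that is, $\langle a-a',z-z'\rangle\geqslant\|z-z'\|^2$ for $a\in A(z)$ and $a'\in A(z')$. (For a modulus $\mu$, divide all operators by $\mu$.) Let $B=\sum_{i\in\I}B_i$ be monotone and $L$-Lipschitz, with $\sum_i\frac1{\pi_i}\|B_i(z)-B_i(z')\|^2\leqslant\bar L^2\|z-z'\|^2$. We look for the zero $z_\ast$ of $A+B$ by iterating
\begin{equation}\label{eq:iter}
z_{t+1}=(I+\sigma A)^{-1}(z_t-\sigma v_t),
\end{equation}
with $v_t$ from Eq.~(\ref{eq:v}). We allow any way of refreshing the stored values such that:
\begin{itemize}
\item[(D)] For each $t$, the ages $D_t^i$, $i\in\I$, all have the law of one variable $D_t$, and each event $\{D_t^i=k\}$ is independent of $z_{t-k}$.
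\end{itemize}
The ages may depend on each other, and they need not be independent of the current iterate $z_t$.

\begin{theorem}\label{th:main}
In this setting, assume (D) and $1/\sigma\geqslant L^2+3\bar L^2/m$. If $r$ satisfies
\begin{equation}\label{eq:cond}
r\geqslant(1+\sigma/3)^{-1}\qquad\text{and}\qquad\E\,r^{-D_t}\leqslant3/2\ \text{ for all }t,
\end{equation}
then $\E\|z_t-z_\ast\|^2\leqslant r^t\|z_0-z_\ast\|^2$ for all $t\geqslant0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Theorems~\ref{th:svrg}--\ref{th:acc} are derived from it in this generality, so they also apply to variational inequalities. Other refresh rules need no further analysis:
\begin{itemize}
\item[--] \textbf{Loopless SVRG}~\cite{hofmann,loopless}: all values are refreshed together, with probability $\rho$ at each iteration. By Appendix~\ref{app:saga}, we may take $r=\max\{(1+\sigma/3)^{-1},1-\rho/3\}$.
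\item[--] \textbf{Irregular or late snapshots}: all values have the same deterministic age, which never exceeds $\Delta\geqslant1$. We may take $r=\max\{(1+\sigma/3)^{-1},(2/3)^{1/\Delta}\}$.
\end{itemize}

\section{Conclusion}

We derived the linear convergence of SVRG and SAGA for saddle points from one induction, in which the method enters only through a moment of the age of its stored values. The argument relies on these ages having a common law. It would be interesting to remove this requirement without changing the constant $\bar L$.

\appendix

\section{Reduction to Monotone Operators}

\textbf{Standard facts.} The operator $(\partial_xF,\partial_y(-F))$ of a closed proper convex-concave function $F$ is maximal monotone, and its zeros are the saddle points of $F$~\cite{rock70}. For $A$ and $B$ as in Section~\ref{sec:monotone}, the resolvent $(I+\sigma A)^{-1}$ is single-valued and defined everywhere, and $A+B$ has exactly one zero~\cite{bc}. We use no other outside result.

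\medskip\noindent\textbf{Saddle points.} Give $\rb^{d+n}$ the inner product whose norm is $\Omega$, so that $\langle Pw,z\rangle=w^\top z$ and $\Omega(Pw)=\Omega^\ast(w)$. By (A)-(B)-(C), the operators $A=P(\partial_xM,\partial_y(-M))$ and $PB_i$ satisfy the assumptions of Section~\ref{sec:monotone}, with the same $L$ and $\bar L$. The optimality conditions of the proximal problem read $\prox_M^\sigma=(I+\sigma A)^{-1}$. The iteration of Section~\ref{sec:setup} is therefore Eq.~(\ref{eq:iter}) for these operators, and we work with Eq.~(\ref{eq:iter}) from now on.

\section{Proof for General Ages (Theorem~\ref{th:main})}\label{app:main}

Subtracting $B_i(z_\ast)$ from each $B_i$ subtracts $B(z_\ast)$ from $v_t$. If we also add $B(z_\ast)$ to $A$, the iterates do not change. After moving the origin, we may thus assume
\[
z_\ast=0,\qquad B_i(0)=0\ \text{ for all } i,\qquad 0\in A(0).
\]
The claim holds at time $0$. Suppose that it holds up to time $t$, and let $R=r^t\|z_0\|^2$, so that $\E\|z_{t-k}\|^2\leqslant r^{-k}R$ for $0\leqslant k\leqslant t$.

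\medskip\noindent\textbf{Stored values.} Splitting according to the age and using (D), we get
\begin{equation}\label{eq:one}
\sum_{i\in\I}\frac{\E\|g_t^i\|^2}{\pi_i}
=\sum_{k=0}^t\PP(D_t=k)\sum_{i\in\I}\frac{\E\|B_i(z_{t-k})\|^2}{\pi_i}
\leqslant\bar L^2R\ \E\,r^{-D_t}\leqslant\frac32\bar L^2R .
\end{equation}

\noindent\textbf{Estimate.} Given the past, $v_t$ has mean $B(z_t)$, and it is a constant plus an average of $m$ independent copies of $(B_i(z_t)-g_t^i)/\pi_i$ with $i\sim\pi$. We bound the variance of a copy by its second moment, and then use $\|a-b\|^2\leqslant2\|a\|^2+2\|b\|^2$ and Eq.~(\ref{eq:one}):
\begin{equation}\label{eq:two}
\E\|v_t\|^2\leqslant\E\|B(z_t)\|^2+\frac1m\sum_{i\in\I}\frac{\E\|B_i(z_t)-g_t^i\|^2}{\pi_i}
\leqslant\Big(L^2+\frac{(2+3)\bar L^2}m\Big)R\leqslant\frac{5R}{3\sigma}.
\end{equation}

\noindent\textbf{Next iterate.} We have $z_t-\sigma v_t\in z_{t+1}+\sigma A(z_{t+1})$, so strong monotonicity gives $(1+\sigma)\|z_{t+1}\|^2\leqslant\langle z_t-\sigma v_t,z_{t+1}\rangle$, and hence $(1+\sigma)\|z_{t+1}\|\leqslant\|z_t-\sigma v_t\|$. Monotonicity of $B$ gives $\E\langle z_t,v_t\rangle=\E\langle z_t,B(z_t)\rangle\geqslant0$. Therefore
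\begin{equation}\label{eq:three}
\E\|z_{t+1}\|^2\leqslant\frac{\E\|z_t\|^2+\sigma^2\,\E\|v_t\|^2}{(1+\sigma)^2}
\leqslant\frac{1+5\sigma/3}{(1+\sigma)^2}\,R\leqslant\frac{R}{1+\sigma/3}\leqslant rR,
\end{equation}
because $(1+5\sigma/3)(1+\sigma/3)=1+2\sigma+\frac59\sigma^2$. This is the claim at time $t+1$. \done

\section{Proofs for the Three Algorithms}

\subsection{SVRG (Theorem~\ref{th:svrg})}\label{app:svrg}

The ages are equal and deterministic, so (D) holds. Take $r=(3/4)^{1/T}$. Since $D_t<T$, we have $r^{-D_t}\leqslant4/3$. By Bernoulli's inequality, $(1+\sigma/3)^T\geqslant1+T\sigma/3\geqslant4/3=r^{-T}$. Both conditions in Eq.~(\ref{eq:cond}) hold. \done

\subsection{SAGA (Theorem~\ref{th:saga})}\label{app:saga}

Each iteration refreshes a given value with probability $\rho=1-(1-1/|\I|)^m$, independently of the past. Hence $D_t^i$ has the law of $\min\{t,G\}$, where $\PP(G=k)=\rho(1-\rho)^{k-1}$ for $k\geqslant1$. The event $\{D_t^i=k\}$ is determined by $U_{t-k},\dots,U_{t-1}$, while $z_{t-k}$ is determined by the draws of earlier iterations. Thus (D) holds. For $1-\rho/3\leqslant r\leqslant1$,
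\[
\E\,r^{-D_t}\leqslant\E\,r^{-G}=\frac{\rho}{r-(1-\rho)}\leqslant\frac32 .
\]
The value $r=1-\eta/4$ lies in this range, since
\[
\rho\geqslant1-e^{-m/|\I|}\geqslant1-e^{-3\eta/2}\geqslant(1-e^{-3/2})\,\eta\geqslant3\eta/4,
\]
where the third inequality is concavity in $\eta\in[0,1]$. Finally, $r=1-\frac{\sigma}{4+4\sigma}\geqslant1-\frac\sigma{3+\sigma}=(1+\sigma/3)^{-1}$ and $1/\sigma\geqslant L^2+3\bar L^2/m$, so Theorem~\ref{th:main} applies. \done

\subsection{Acceleration (Theorem~\ref{th:acc})}\label{app:acc}

For $\tau=0$ this is Theorem~\ref{th:svrg}, so let $\tau>0$. We condition on the center $\bar z$ of a stage. Let $z$ be the output of the stage and $w$ the exact solution of its problem, and set $a=\|\bar z-w\|$ and $b=\|w-z_\ast\|$.

Since $\tau(\bar z-w)\in(A+B)(w)$, strong monotonicity gives $\tau\langle\bar z-w,w-z_\ast\rangle\geqslant b^2$. This yields the usual proximal-point inequality (cf.~\cite{rock76})
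\[
a^2+\tfrac{\tau+2}{\tau}\,b^2\leqslant\|\bar z-z_\ast\|^2 .
\]
Theorem~\ref{th:svrg} gives $\E\|z-w\|^2\leqslant\delta a^2$, with $\delta=(3/4)^S\leqslant\frac9{16}(1+\tau)^{-2}$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E\|z-z_\ast\|^2\leqslant(\sqrt\delta\,a+b)^2\leqslant\big(\delta+\tfrac\tau{\tau+2}\big)\big(a^2+\tfrac{\tau+2}\tau\,b^2\big)\leqslant\kappa\,\|\bar z-z_\ast\|^2 ,
\]
and we iterate over the stages. The two bounds on $\kappa$ reduce to $(\tau+1)^2\leqslant(\tau+2)(\tau+\frac32)$, which always holds, and to $9(\tau+2)\leqslant16\tau(\tau+1)$, which holds for $\tau\geqslant1$. \done

\subsection{Factored splits}

A remark in~\cite[Sec.~4]{bb} describes a variant of SAGA for $\I=\mathcal J\times\mathcal K$, $\pi_{jk}=p_jq_k$ and $B_{jk}=(p_jB_k^x,q_kB_j^y)$. It keeps one table for the $B_k^x$ and one for the $B_j^y$, and refreshes $m$ uniformly drawn positions of each. The two blocks of $g_t^{jk}$ then have separate ages. This affects only Eq.~(\ref{eq:one}), where the squared norms split over the blocks. Let $N=\max\{|\mathcal J|,|\mathcal K|\}$.

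If the shorter table is padded to length $N$ with dummy positions for the refresh step, the two ages have the same law. The equality in Eq.~(\ref{eq:one}) then holds for each block, and hence for their sum. So Theorem~\ref{th:saga} holds with $N$ in place of $|\I|$.

Without padding, we bound each block separately. This gives $3\bar L^2R$ in Eq.~(\ref{eq:one}), and $L^2+8\bar L^2/m\leqslant\frac53(L^2+5\bar L^2/m)$ in Eq.~(\ref{eq:two}). The same conclusion follows once $3\bar L^2/m$ is replaced by $5\bar L^2/m$ in the definition of $\eta$. For this variant we thus recover the complexity given in~\cite{bb}, with a larger numerical constant.

\section{Counterexample to the Displayed SAGA Rate}\label{app:counter}

Take $d=n=1$, $M(x,y)=(x^2-y^2)/2$, $K=0$ and $z_0\neq0=z_\ast$. Let $\I=\{1,\dots,6\}$, $B_i(z)=(-1)^iz/6$, $\pi_i=1/6$ and $m=6$. Then $\lambda=\gamma=1$, $L=0$, $\bar L=1$, $\eta=2/3$ and $\sigma=2$, and SAGA reads $z_{t+1}=(z_t-2v_t)/3$. With $\varepsilon_t=\E\|z_t\|^2$, the factor $2(1-\eta)^t$ would give $\varepsilon_t=O(3^{-t})$.

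Fix $t\geqslant1$. With probability $(5/6)^{6t}$, the index $1$ belongs to none of $U_0,\dots,U_{t-1}$. On this event $g_t^1=B_1(z_0)$, while $g_t^j=B_j(z_{t-1})$ for $j=\min U_{t-1}\neq1$. Let $z'$ and $z''$ be the values of $z_{t+1}$ for the mini-batches $(1,\dots,1)$ and $(j,\dots,j)$, each of which has conditional probability $6^{-6}$. By Eq.~(\ref{eq:v}),
\[
\tfrac32(z'-z'')=(z_t-z_0)+(-1)^j(z_t-z_{t-1}).
\]
Solving for $z_0$ and using Cauchy--Schwarz, we get $\|z_0\|^2\leqslant10\big(\|z'\|^2+\|z''\|^2+\|z_t\|^2+\|z_{t-1}\|^2\big)$. Integrating over the event gives
\[
(5/6)^{6t}\,\|z_0\|^2\leqslant10\,\big(6^6\varepsilon_{t+1}+\varepsilon_t+\varepsilon_{t-1}\big).
\]
Since $(5/6)^6=15625/46656>1/3$, this rules out $\varepsilon_t=O(3^{-t})$, whether or not the mini-batch is reused as $U_t$.

On the same problem, SVRG has $\E v_t=0$, so $\E z_t=(1+\sigma)^{-t}z_0\neq0$ for all $t$. Hence the accelerated rate $1-\frac1{1+\tau}$ fails at $\tau=0$.

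\end{document}
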